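\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hO}{\widehat{O}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multiscale Acceleration of Elastic Net Computations\\ with Outlying Eigenvalues and General Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
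\maketitle

\begin{abstract}
This paper gives a faster randomized method for the elastic net with data matrix $A\in\R^{n\times d}$ and ridge parameter $\gamma_2$. For every $r$, its running time is
\[
\Big(\nnz(A)+d^2+dr^{\omega-1}+\big(\textstyle\sum_{i>r}(\lambda_i/\gamma_2)^{1/4}\big)^2\Big)\log\frac1\epsilon
\]
up to a subpolynomial factor. Here the $\lambda_i$ are the eigenvalues of the correlation matrix and $\omega$ is the matrix multiplication exponent. The largest $d^{0.72}$ eigenvalues are therefore essentially free, and the others are charged as in the best known bound for ridge regression. With $d$ replaced by $n+d$, the result holds for all smooth convex losses combined with all separable convex regularizers. The method couples mirror descent to a linear system with long memory, whose response we estimate entrywise at every time scale.
\end{abstract}

\section{Introduction}

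The elastic net~\cite{ZH} is a standard way to fit a sparse linear model to correlated features. For $A\in\R^{n\times d}$, $b\in\R^n$, $\gamma_1\ge0$ and $\gamma_2>0$, it reads
\begin{equation}\label{eq:en}
\underset{x\in\R^d}{\text{minimize}}\ \Big\{\frac1{2n}\|Ax-b\|_2^2+\frac{\gamma_2}2\|x\|_2^2+\gamma_1\|x\|_1\Big\}.
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C=A^\top A/n$. A typical spectrum consists of a group of large eigenvalues and a decaying tail. We measure the tail by
\[
\kappa_r=\sum_{i>r}\frac{\lambda_i}{\gamma_2}
\qquad\text{and}\qquad
\cS_r=\sum_{i>r}\Big(\frac{\lambda_i}{\gamma_2}\Big)^{1/4}.
\]
For $\gamma_1=0$, both parts of the spectrum can be exploited by repeatedly compressing the rows and the columns of $A$. An $\ell_1$ penalty obstructs the compression of columns, and a non-quadratic loss obstructs that of rows. This paper removes both obstructions.

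\subsection{Related work}
We omit the factor $\log(1/\epsilon)$ and subpolynomial factors in this discussion.

\subsubsection{First-order methods}
Variance reduction solves \eqref{eq:en} in time $d(n+\kappa_0)$~\cite{XZ}, and momentum improves this to $d(n+\sqrt{n\kappa_0})$~\cite{Katyusha}. For least squares, leverage score sampling replaces the $n$ under the root by $d$~\cite{AKK}. All these bounds grow polynomially with $\lambda_1$. Yarotsky~\cite{Yar} uses fractional-order memory to accelerate stochastic gradient descent on unconstrained quadratics.

\subsubsection{Second-order methods}
Our starting point is the work of Mai and Johansson~\cite{MJ}. They build a rank-$r$ approximate Hessian in time $ndr$. They then solve \eqref{eq:en} in time $d(n+\kappa_H)$, where $\kappa_H\lesssim d+r\lambda_r/\gamma_2+\kappa_r$.\footnote{They also bound $\kappa_H$ by an effective dimension divided by $\gamma_2$. The constant in that bound contains a factor $\lambda_r+\gamma_2$. With this factor displayed, the bound is at least $\kappa_r$.} Other preconditioned proximal methods appear in~\cite{PW,LFY,SFU}.

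Interior point methods need no spectral assumption, but their bounds for square instances are at least $d^\omega$~\cite{LSZ}. Jiang, Kyng and Z\"ocklein~\cite{JKZ} recently reduced a long interior point step for linear programming to one matrix inversion followed by mirror descent in an $\ell_1$ ball.

\subsubsection{Ridge regression}
Sketched preconditioning of variance-reduced methods goes back to~\cite{GOS}. Derezi\'nski and Yang~\cite{DY} solve systems with $r$ outlying eigenvalues and a flat tail in time $d^2+dr^{\omega-1}$. The best general bound we know is due to Derezi\'nski and Sidford~\cite{DS}. For ridge regression it gives $\nnz(A)+d^2+r^\omega+\cS_r^2$. These results concern linear systems only.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, solves \eqref{eq:en} in time $\nnz(A)+d^2+dr^{\omega-1}+\cS_r^2$. H\"older's inequality gives $\cS_r^2\le d\sqrt{d\kappa_r}$. For $n\ge d$, the new bound is thus never worse than any of the first three in Table~\ref{tab}, and it is often polynomially better.

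\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
\hline
Algorithm & Time complexity & $\gamma_1>0$\\ \hline\hline
Katyusha \cite{Katyusha} & $nd+d\sqrt{n\kappa_0}$ & yes\\
Mai--Johansson \cite{MJ} & $ndr+d(d+r\lambda_r/\gamma_2+\kappa_r)$ & yes\\
Interior point \cite{LSZ} & at least $\nnz(A)+d^\omega$ & yes\\
Derezi\'nski--Sidford \cite{DS} & $\nnz(A)+d^2+r^\omega+\cS_r^2$ & no\\
This paper & $\nnz(A)+d^2+dr^{\omega-1}+\cS_r^2$ & yes\\ \hline
\end{tabular}
\caption{Running time bounds for problem \eqref{eq:en}.}\label{tab}
\end{table}

For example, let $n=d$ and $\lambda_1/\gamma_2=d^{O(1)}$.
\begin{itemize}
\item Suppose that $\lambda_i\le\gamma_2(d/i)^4$ for $i>d^{1/(\omega-1)}$, the earlier eigenvalues being arbitrary. The time is then $d^{2+o(1)}$, almost linear in the size of a dense input. With $\omega=2.372$~\cite{ADV} this allows $d^{0.72}$ outliers. The recently announced exponent $9/4$~\cite{OAI} would allow $d^{0.8-o(1)}$.
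\item Suppose that $\lambda_i=\gamma_2(d/i)^p$ with $p>4$. Optimizing $r$ gives the exponent $1+\frac{(\omega-1)(p-2)}{p+2\omega-6}$, which is below $\omega$ for every $p$. For $p=6$ and $\omega=2.372$ it is $2.16$, whereas \cite{MJ} gives $3-1/p\approx2.83$.
\end{itemize}
Mai and Johansson propose non-quadratic losses as future work. Theorem~\ref{thm:main} covers every smooth convex loss together with every separable convex regularizer, with $n+d$ in place of $d$.

Several ideas are borrowed. Running mirror descent in an $\ell_1$ ball on a parametrization of the optimality conditions comes from~\cite{JKZ}. Lemma~\ref{lem:exact} adapts the recursive preconditioning of~\cite{DS}. Sketches are used for entrywise estimates in~\cite{LSZ}, and our evaluation of a convolution follows~\cite{SLL}. The new ingredients are an entrywise solver that runs in sublinear time, the use of memory to make this solver sufficient, and a rescaling rule for arbitrary convex functions.

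\section{Preliminaries and Notation}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\sigma_i$ denotes singular values. We study
\begin{equation}\label{eq:gen}
F(x)=\frac1n\sum_{i=1}^n\ell_i\big((Ax)_i\big)+\frac{\gamma_2}2\|x\|^2+\sum_{j=1}^dh_j(x_j).
\end{equation}

\begin{assumption}\label{as}
Each $\ell_i$ is convex with a $1$-Lipschitz derivative. Each $h_j$ is closed, proper and convex. The values and proximal mappings of these scalar functions, and the derivatives $\ell_i'$, can be evaluated at unit cost.
\end{assumption}

Time counts exact operations on reals, including elementary functions and random draws. We assume $\nnz(A)\ge n$. The number $\omega\in(2,3]$ is any constant such that $k\times k$ matrices can be multiplied in time $O(k^\omega)$.

Put $B=A/\sqrt{n\gamma_2}$ and $\ell(v)=(n\gamma_2)^{-1}\sum_i\ell_i(\sqrt{n\gamma_2}\,v_i)$. For $z=(x,x')\in\R^d\times\R^n$ define
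\[
g(z)=\sum_j\frac{h_j(x_j)}{\gamma_2}+\ell^*(x')-\frac{\|x'\|^2}2,\qquad
J=\begin{pmatrix}0&B^\top\\-B&0\end{pmatrix},\qquad M=I+J.
\]
Since $\ell$ is $1$-smooth, the separable function $g$ is convex. If $x^\star$ minimizes $F$, then $z^\star=(x^\star,\nabla\ell(Bx^\star))$ is the unique solution of
\begin{equation}\label{eq:incl}
s^\star:=-Mz^\star\in\partial g(z^\star).
\end{equation}
We pad with zeros so that the dimension $N=\Theta(n+d)$ is a power of two. Set
\[
L=1+\|J\|_F,\qquad\Gamma=N(1+\kappa_0),\qquad\Lambda=\log\Gamma,
\]
increasing $\Gamma$ if necessary so that it exceeds a large absolute constant.

The symbols $\tO$ and $\widetilde\Theta$ hide powers of $\Lambda$. The symbol $\hO$ hides a factor $\exp(O(\sqrt\Lambda\log\Lambda))=\Gamma^{o(1)}$. A quantity is \emph{negligible} if it can be made smaller than any fixed power of $1/\Gamma$. An event holds \emph{with high probability} if its failure probability is negligible.

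Fix $1\le r\le d$, and let $\cS=N+\cS_r$ and $\Omega=(\cS/r)^2$. The nonzero singular values of $J$ are the nonzero numbers $\sqrt{\lambda_i/\gamma_2}$, each repeated twice. Hence, for all $\nu>0$,
\begin{equation}\label{eq:profile}
\sum_i\min\{1,\sigma_i(J)/\nu\}\le k(\nu):=2r+2\cS/\sqrt\nu.
\end{equation}
We use two known facts. Both extend to complex data by separating real and imaginary parts.

\begin{property}[{\cite[Theorem~1]{CNW} with \cite{Coh}}]\label{pr:amm}
For $k\ge1$ and $\delta\in(0,1/2)$ there is a random matrix $\Pi$ with $\tO(k/\delta^2)$ rows and unit columns, each with $\tO(1/\delta)$ nonzeros, such that for fixed $X,X'$, with high probability,
\[
\|X^\top(\Pi^\top\Pi-I)X'\|^2\le\delta^2\big(\|X\|^2+\|X\|_F^2/k\big)\big(\|X'\|^2+\|X'\|_F^2/k\big).
\]
\end{property}

\begin{property}[\cite{JN}]\label{pr:mart}
Martingale differences $v_i\in\R^N$ satisfy $\E\|\sum_iv_i\|_\infty^2\le O(\log N)\sum_i\E\|v_i\|_\infty^2$.
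\end{property}

\section{Building Block 1: An Entrywise Linear Solver}
A \emph{scaling} is a diagonal matrix $D$ whose entries are powers of two in $[1,L]$. A \emph{shift} is a complex number $q\ne0$ with $\re q\ge|q|/(2\Lambda)$. Given both, write $\nu=1+|q|$ and
\begin{gather*}
Y(q)=(D^2+M+qI)^{-1},\qquad \Sigma=(D^2+|q|I)^{1/2},\\
\Theta=D^2+(1+q)I,\qquad G=\Sigma\Theta^{-1}J\Sigma^{-1}.
\end{gather*}
Then $y=Y(q)u$ if and only if $(I+G)\Sigma y=\Sigma\Theta^{-1}u$.

\subsection{Compressing the System}
Group the coordinates by the value of $D_{jj}$. Let $\Pi$ be block diagonal, with one matrix from Property~\ref{pr:amm} with $\delta=\Lambda^{-3}$ for each of the $O(\Lambda)$ groups. Put $P=\Pi^\top\Pi$.

\begin{lemma}\label{lem:comp}
Let $J$ be any skew-symmetric matrix with $\sum_i\min\{1,\sigma_i(J)/\nu\}\le k$. Then $\|\Sigma Y(q)\Sigma\|\le2\Lambda$ and $\|(I+G)^{-1}\|\le4\Lambda$. With high probability, $I+GP$ is invertible and $(I+GP)^{-1}G=UV$, where
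\[
\|U\|,\|V\|=\tO(1),\qquad\|V\|_F^2=\tO(k),\qquad\|V(P-I)U\|\le1/2.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:comp}.\end{proof}

The system $(I+G)v=u$ is therefore equivalent to
\begin{equation}\label{eq:fix}
v=(I+GP)^{-1}u+UV(P-I)v.
\end{equation}
The factors $U$ and $V$ are never computed. The iteration associated with \eqref{eq:fix} is run through the Woodbury identity
\begin{equation}\label{eq:wood}
(I+GP)^{-1}=I-G\Pi^\top(I+\Pi G\Pi^\top)^{-1}\Pi.
\end{equation}

\begin{lemma}\label{lem:exact}
Let $J$ satisfy \eqref{eq:profile}, let $\nu=\tO(\Omega)$, and take $k=\min\{N,k(\nu)\}$. With high probability, after $\hO(\cS^2+r^\omega)$ preprocessing, every system with matrix $I+\Pi G\Pi^\top$ can be solved to relative error $e^{-\Lambda^3}$ in time $\hO(\cS^2/\nu)$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:comp}.\end{proof}

\subsection{Bounding the Entrywise Error}
The next result estimates all entries of a solution, typically in much less time than is needed to read $J$. The vector $e$ serves as a hint about the large entries.

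\begin{theorem}\label{thm:solver}
Fix a scaling $D$, a vector $c$, an integer $1\le W\le\tO(N)$, a shift with $|q|=\widetilde\Theta(N/W)$, and $\varepsilon=\Lambda^{-O(1)}$. After $\hO(\cS^2+Nr^{\omega-1})$ preprocessing, the following holds with high probability for all $e,f\in\mathbb C^N$ and $\vartheta\in\mathbb C$. Let $y=Y(q)(Df-\vartheta c)$, where $c,e,f,\vartheta$ have norms $\Gamma^{O(1)}$. In expected time $\hO(\cS^2W/N)$ one can draw $\hat y$ such that, up to a negligible error, $\E\hat y=y$ and
\begin{equation}\label{eq:var}
\E\|D(\hat y-y)\|_\infty^2\le\frac{\varepsilon^2}W\Big(\|Dy-e\|^2+|q|\|y\|^2+\frac{\|e\|_1^2+\|f\|_1^2}W\Big).
\end{equation}
The expectations are over fresh randomness, so the queries may be adaptive.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:solver}.\end{proof}

\section{Building Block 2: Mirror Descent with Long Memory}

\begin{definition}
A triple $(z^0,s^0,D)$, with $D$ a scaling, is a \emph{$\delta$-start} if
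\[
\|D(z^0-z^\star)\|_1+\|D^{-1}(s^0-s^\star)\|_1\le N\delta\quad\text{and}\quad\|z^0-z^\star\|\le\sqrt N\,\delta.
\]
\end{definition}
One \emph{stage} of the method turns a $\delta$-start into a $(\delta/2)$-start. Replacing $g$ by $g(\delta\,\cdot)/\delta^2$, we may assume $\delta=1$. Let $\mu>0$ be a small absolute constant, fixed in Appendix~\ref{ap:warm}. Let $T$ be the least power of two with $T\ge\Lambda^3N$, and put $\cW=\{1,2,4,\dots,T\}$.

\subsection{Description of the Algorithm}

\paragraph{The separable part.}
Fix a coordinate and drop its index. For each $a\in\R$, exactly one point $(z(a),s(a))$ on the graph of $\partial g$ satisfies
\[
D(z-z^0)+D^{-1}(s-s^0)=a.
\]
It is a proximal point of $g$, available at unit cost by Assumption~\ref{as} and Moreau's identity. For $w\ge0$, write the points with parameters $a\pm w$ as $(\xi\pm\alpha,\eta\pm\beta)$. We choose $w$ by bisection so that
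\begin{equation}\label{eq:box}
\mu\le(\alpha+\sqrt\mu/L)(\beta+\sqrt\mu)\le2\mu.
\end{equation}
Doing this in every coordinate maps $a\in\R^N$ to vectors $\xi,\eta,\alpha,\beta$. We put $e(a)=D(\xi-z^0)$.

\begin{lemma}\label{lem:box}
With $O(\Lambda)$ bisection steps per coordinate, \eqref{eq:box} holds and $\|e(a)-e(a')\|_1\le\|a-a'\|_1+1$. Moreover, $\|e(a)\|_1=O(N)$ whenever $\|a\|_1\le2N$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:box}.\end{proof}

\paragraph{The linear part.}
Let $\theta=1-1/\Lambda$ and $\mathsf q(\zeta)=N(1-\zeta)^\theta=\sum_{i\ge0}\mathsf q_i\zeta^i$. Define the memory operator $(\cQ y)_t=\sum_i\mathsf q_iy_{t-i}$. Given iterates $a_1,a_2,\dots$, let $\xi_t,\eta_t,\alpha_t,\beta_t,e_t$ be the associated vectors. Put $f_t=2e_t-a_t$ and $c=s^0+Mz^0$, and define $y_t$ and $\rho_t$ by
\begin{equation}\label{eq:net}
(D^2+M)y_t+(\cQ y)_t=Df_t-c,\qquad\rho_t=e_t-Dy_t\qquad(t\ge1).
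\end{equation}
The sequences $a,e,f,y,\rho$ are zero for $t\le0$. With $z_t=z^0+y_t$, these equations say that
\begin{equation}\label{eq:res}
\xi_t=z_t+D^{-1}\rho_t,\qquad\eta_t=-Mz_t+D\rho_t-(\cQ y)_t.
\end{equation}
Without $\cQ$, the vector $\rho_t$ would be a Douglas--Rachford residual for \eqref{eq:incl}, and each step would need a full linear solve. With $\cQ$, changes in $f_t$ over $W$ steps meet a shift of size about $N/W$. This is the regime of Theorem~\ref{thm:solver}.

\paragraph{The iteration.}
For a probability vector $\pi=(\pi^+,\pi^-)\in\R^{2N}$, put $a(\pi)=2N(\pi^+-\pi^-)$.

\medskip\noindent\textbf{Algorithm 1} (one stage). Let $\pi_t$ be uniform for $t\le1$. For $t=1,\dots,T$:
\begin{enumerate}
\item Set $a_t=a(\pi_t)$ and compute $\xi_t,\eta_t,\alpha_t,\beta_t,e_t,f_t$.
\item Draw the estimate $\hat\rho_t$ of $\rho_t$ given by Lemma~\ref{lem:conv} below.
\item Set $\pi_{t+1}=\arg\min_\pi\big\{\ip{\hat\rho_t}{a(\pi)}+16N^2\sum_{W\in\cW}W^{-1}\KL(\pi\|\pi_{t+1-W})\big\}$.
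\end{enumerate}
Return $\bar\xi,\bar\eta,\bar\beta$, where a bar denotes the average over $t=1,\dots,T$.

\medskip
Step 3 is a multiplicative update and takes time $\tO(N)$.

\subsection{Convergence Argument}
Extend $y_t$ by zero for $t>T$, and let $\mathsf y(\zeta)=\sum_ty_t\zeta^t$. We measure the fluctuations of a stage by
\begin{gather*}
\cD=\frac1{2\pi}\int_{-\pi}^{\pi}|\mathsf q(e^{\mathrm i\phi})|\,\|\mathsf y(e^{\mathrm i\phi})\|^2d\phi,\qquad
\cM=\sum_{W\in\cW}\frac1W\sum_{t\le T+1}\|a_t-a_{t-W}\|_1^2,\\
\cE=\sum_{t\le T}\|\rho_t\|^2+\cD+\cM.
\end{gather*}
A \emph{$W$-block} is a set of times $t\in[1,T]$ that share the value $t_W=W\lfloor t/W\rfloor$.

\begin{lemma}\label{lem:conv}
Let $(z^0,s^0,D)$ be a $1$-start and let $\varepsilon=\Lambda^{-O(1)}$. The estimates $\hat\rho_t$ can be computed online in total expected time $\hO(\cS^2+Nr^{\omega-1})$. With high probability over the preprocessing, $\hat\rho_t-\rho_t=\sum_{W\in\cW}\epsilon_{W,t}$ up to a negligible error. The vectors $\epsilon_{W,t}$ of a $W$-block are drawn at time $t_W$ and have conditional mean zero. For each $W$,
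\begin{equation}\label{eq:noise}
W^2\sum_{W\text{-blocks }\mathcal B}\E\max_{t\in\mathcal B}\|\epsilon_{W,t}\|_\infty^2\le\varepsilon^2(\E\cE+N^2).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:conv}.\end{proof}

The noise is thus controlled by $\cE$, and the regret bound for Step 3 in turn controls $\cE$. To state the outcome, write $\tilde\xi=\xi-z^\star$, $\tilde\eta=\eta-s^\star$ and $\tilde z=z-z^\star$. Define coordinatewise
\[
\Phi_t=\tfrac12(\tilde\xi_t+\alpha_t)(\tilde\eta_t+\beta_t)+\tfrac12(\tilde\xi_t-\alpha_t)(\tilde\eta_t-\beta_t)=\tilde\xi_t\tilde\eta_t+\alpha_t\beta_t.
\]
This vector is nonnegative because each $\partial g_j$ is monotone.

\begin{theorem}\label{thm:stage}
Run Algorithm 1 from a $1$-start, with $\varepsilon$ a sufficiently high power of $1/\Lambda$. With probability at least $1-2\Lambda^{-2}$,
\[
N\|\bar\rho\|_\infty+\frac1T\sum_{t=1}^T\Big(\|\Phi_t\|_1+\|\tilde z_t\|^2+\frac{\|\rho_t\|^2}2\Big)+\frac{\cD}{2\Lambda T}\le3\mu N.
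\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:stage}.\end{proof}

\section{Warm-Start}
The next stage needs a scaling adapted to the new point. Since $g$ need not have a Hessian, we read the scaling off the averaged half-widths. Let $D^+_{jj}$ be the largest power of two not exceeding $\min\{L,\,1+\bar\beta_j/\sqrt\mu\}$.

\begin{proposition}\label{prop:warm}
If the conclusion of Theorem~\ref{thm:stage} holds, then $(\bar\xi,\bar\eta,D^+)$ is a $\frac12$-start.
\end{proposition}
\begin{proof}See Appendix~\ref{ap:warm}.\end{proof}

\section{Global Time Complexity}
The method takes $r$ and $\cS_r$ as parameters. Any upper bound on $\cS_r$ that is at most $\Gamma^2$ may be used in its place.

\begin{theorem}\label{thm:main}
Let $1\le r\le d$, $\epsilon\in(0,1/2)$ and $F(x_0)<\infty$. Under Assumption~\ref{as}, a randomized algorithm finds $x$ with $\E F(x)-F(x^\star)\le\epsilon\,(F(x_0)-F(x^\star))$ in expected time
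\[
\hO\big((n+d)^2+(n+d)r^{\omega-1}+\cS_r^2\big)\log\frac1\epsilon.
\]
For the squared loss, and in particular for \eqref{eq:en}, the expected time improves to
\[
\hO\big(\nnz(A)+d^2+dr^{\omega-1}+\cS_r^2\big)\log\frac1\epsilon.
\]
\end{theorem}

\begin{proof}
It suffices to give a round that multiplies the suboptimality by at most $3/4$ with probability at least $1/2$. We run $O(\log(1/\epsilon))$ rounds and discard those that break down or increase $F$.

Let $L_f=\gamma_2+\operatorname{tr}C$. A proximal gradient step $x\mapsto x^+$ with step size $1/L_f$ satisfies
\[
F(x^+)-F(x^\star)\le\tfrac12L_f\|x-x^\star\|^2.
\]
It also yields a subgradient of $F$ at $x^+$ with squared norm $O(L_f)(F(x)-F(x^\star))$. Setting $z^0=(x^+,\nabla\ell(Bx^+))$, we thus obtain $s^0\in\partial g(z^0)$ for which $c=s^0+Mz^0$ satisfies
\[
\gamma_2\|c\|^2=O(\Gamma)\big(F(x)-F(x^\star)\big).
\]
Strong monotonicity gives $\|z^0-z^\star\|\le\|c\|$, and hence $\|s^0-s^\star\|\le(1+L)\|c\|$. So $(z^0,s^0,I)$ is a $3L\|c\|$-start.

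Run $O(\Lambda)$ stages, followed by one more proximal gradient step. By Theorem~\ref{thm:stage} and Proposition~\ref{prop:warm}, this halves the suboptimality with probability $1-O(1/\Lambda)$. Lemma~\ref{lem:conv} gives the first time bound.

For the squared loss we add the iterative Hessian sketch of~\cite{PW}. Apply Property~\ref{pr:amm} to an orthonormal basis of the range of $A$. In time $\tO(\nnz(A)+d^2)$ this gives, with high probability, a data matrix with $\tO(d)$ rows whose correlation matrix satisfies $C\preceq C'\preceq2C$. Consider
\[
F'(v)=F(v)+\tfrac12(v-x)^\top(C'-C)(v-x).
\]
Up to a constant, $F'$ has the form \eqref{eq:gen} for the new data matrix, with the linear terms absorbed in the $h_j$. Its tail measure is at most $2\cS_r$. We have $F'\ge F$ and $F'(x)=F(x)$. Since $C'-C\preceq C$, also
\[
F'\big(\tfrac12(x+x^\star)\big)\le\tfrac12\big(F(x)+F(x^\star)\big).
\]
Halving the suboptimality of $x$ for $F'$ therefore multiplies its suboptimality for $F$ by at most $3/4$. The round above does this with $N=\tO(d)$.
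\end{proof}

\section{Conclusions}
The elastic net can be solved with the same dependence on the spectral tail as ridge regression, while $r$ outlying eigenvalues add only $dr^{\omega-1}$ to the running time. Two gaps remain. For ridge regression the additive term is $r^\omega$. For non-quadratic losses our bound contains $(n+d)^2$ rather than $nd$. The analysis is asymptotic and assumes exact arithmetic, and we make no claim about practical speed.

\appendix

\section{Proofs of Lemmas~\ref{lem:comp} and~\ref{lem:exact}}\label{ap:comp}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
The Hermitian part of $Y(q)^{-1}$ is at least $\Sigma^2/(2\Lambda)$, so $\|\Sigma Y(q)\Sigma\|\le2\Lambda$. We have $\Sigma^2/2\preceq|\Theta|\preceq2\Sigma^2$ and $\Sigma^2\succeq\nu I$. Hence $(I+G)^{-1}=\Sigma Y(q)\Theta\Sigma^{-1}$ has norm at most $4\Lambda$, and $\sigma_i(G)\le2\sigma_i(J)/\nu$.

It follows that $K=(I+G)^{-1}G=I-(I+G)^{-1}$ satisfies $\sigma_i(K)=O(\Lambda)\min\{1,\sigma_i(J)/\nu\}$. Splitting its singular values evenly gives $K=UV_0$. Both factors have squared norm $O(\Lambda)$ and squared Frobenius norm $O(\Lambda k)$.

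The matrix $X=V_0(P-I)U$ is a sum of $O(\Lambda)$ terms, one per group. Each has norm $O(\Lambda^{-2})$ by Property~\ref{pr:amm}, so $\|X\|\le1/3$. Thus $I+GP=(I+G)(I+UV_0(P-I))$ is invertible, and
\[
(I+GP)^{-1}G=U(I+X)^{-1}V_0.
\]
Take $V=(I+X)^{-1}V_0$. Then $V(P-I)U=(I+X)^{-1}X$ has norm at most $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Because $\Pi$ respects the groups, $I+\Pi G\Pi^\top$ is a diagonal rescaling of $D_0^2+I+J_0+qI$. Here $J_0=\Pi J\Pi^\top$ is skew-symmetric and $D_0$ is a scaling. So the compressed system has the same form as the original one.

The sum $\sum_i\min\{1,\sigma_i(J)/\nu'\}$ equals the minimum of $\operatorname{rank}J'+\|J''\|_*/\nu'$ over all splittings $J=J'+J''$, and a truncated SVD attains it. With high probability, $\|\Pi v\|^2\le2$ for every unit vector $v$ in a fixed SVD of $J$. Compression therefore at most doubles this sum, simultaneously for all $\nu'$.

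Let $E=e^{\sqrt\Lambda}$, $q_0=q$, $\nu_i=1+|q_i|$ and $q_{i+1}=q_i+E\nu_i$. Obtain $(J_{i+1},D_{i+1})$ by compressing $(J_i,D_i)$ at the shift $q_{i+1}$. Then $J_i$ has order $\tO(2^ik(\nu_i))$. Stop at the first $i$ with $\nu_i\ge\Omega$, which occurs after $O(\sqrt\Lambda)$ steps. The last system has order $\hO(r)$, and we invert it explicitly. All the $J_i$ have order $\hO(\cS/\sqrt{E^i\nu})$, so the preprocessing time is as claimed.

At any other level, we solve with shift $q_i$ by iterating $y\leftarrow Y_i(q_{i+1})(u+E\nu_iy)$, where $Y_i$ refers to $(J_i,D_i)$. This map contracts by the factor
\[
\frac{E\nu_i}{E\nu_i+1+\re q_i}\le1-\frac1{4E\Lambda}.
\]
Each application of $Y_i(q_{i+1})$ uses $O(\Lambda)$ iterations of \eqref{eq:fix}. Their error decays geometrically since $\|V(P-I)U\|\le1/2$. By \eqref{eq:wood}, each of them makes one call to level $i+1$.

Errors made at level $i+1$ are amplified by at most $\Gamma^{O(1)}$. Iterative refinement then restores, at level $i$, the inverse polynomial accuracy assumed at level $i+1$. Hence one solve at level $i$ needs $E\Lambda^{O(1)}$ calls to level $i+1$ and as many products with $J_i$. Level $i$ is visited $\hO(E^i)$ times, at a cost of $\hO(\cS^2/(E^i\nu))$ each. Further refinement at level $0$ gives the stated accuracy.
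\end{proof}

\section{Proof of Theorem~\ref{thm:solver}}\label{ap:solver}
Multiply the columns of a $\pm1$ Hadamard matrix by random signs, chosen once, and call its rows \emph{probes}. A uniformly chosen probe $h$ satisfies $\E hh^\top=I$. Let $R_1,R_2,\dots$ be independent averages of $m$ independent matrices $hh^\top$.

\begin{lemma}\label{lem:probe}
Let $U,V_1,V_2$ be fixed matrices such that $\|U\|,\|V_2\|=\tO(1)$, $\|V_1\|=\Gamma^{O(1)}$, and $X=(V_1-V_2)U$ has norm at most $1/2$. Let $m\ge\Lambda^2(1+\|U\|^2)\|V_2\|_F^2$. With high probability over the signs, the following holds whenever $v=w+U(V_1-V_2)v$. Put
\[
v_1=w,\qquad v_{i+1}=w+U(V_1-V_2R_i)v_i,\qquad\hat v=R_lv_l,
\]
for a sufficiently large $l=O(\Lambda)$. Up to a negligible multiple of $\|v\|$, we have $\E\hat v=v$ and $\E\|\hat v-v\|_\infty^2=\tO(\|v\|^2/m)$.
\end{lemma}

\begin{proof}
Let $Z$ be one of the matrices $I$, $V_2$ or $UX^iV_2$ with $i\le l$. By Hoeffding's inequality, every row $Z_j$ and every probe satisfy $|Z_jh|^2=O(\Lambda)\|Z_j\|^2$ with high probability. Since $\E|h^\top x|^2=\|x\|^2$, we obtain for all $x$
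\begin{equation}\label{eq:probe}
\begin{aligned}
\E\|Z(R_i-I)x\|^2&=O(\Lambda)\|Z\|_F^2\|x\|^2/m,\\
\E\|Z(R_i-I)x\|_\infty^2&=O(\Lambda^2)\|Z\|^2\|x\|^2/m,
\end{aligned}
\end{equation}
where the second bound uses Property~\ref{pr:mart}.

Write $v_i=v+Ux_i$, where $x_1=-(V_1-V_2)v$ and $x_{i+1}=Xx_i-V_2(R_i-I)v_i$. The first bound in \eqref{eq:probe} gives $\E\|x_{i+1}\|^2\le\frac12\E\|x_i\|^2+\|v\|^2$. Hence $\E\|v_i\|^2=\tO(1+2^{-i}\Gamma^{O(1)})\|v\|^2$. Now
\[
\hat v-v=UX^{l-1}x_1+(R_l-I)v_l-\sum_{i<l}UX^{l-1-i}V_2(R_i-I)v_i.
\]
The first term is negligible. The others have mean zero. The second bound in \eqref{eq:probe} applies to them, with $\|UX^{l-1-i}V_2\|=\tO(2^{i-l})$.
\end{proof}

We turn to the theorem. It suffices to prove \eqref{eq:var} with $\tO(1)$ in place of $\varepsilon^2$. By Property~\ref{pr:mart}, averaging $\tO(1)$ independent estimates then gives the claim. Denote the bracket in \eqref{eq:var} by $\mathcal V$.

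\paragraph{Sparse inputs.}
Keep each $f_j$ independently with probability $\min\{1,W|f_j|/\|f\|_1\}$, and divide it by this probability. The resulting vector $f'$ has at most $W$ nonzeros in expectation. The entries of $f'-f$ are centered and bounded by $\|f\|_1/W$, and $\E\|f'-f\|^2\le\|f\|_1^2/W$. Let $y'=Y(q)(Df'-\vartheta c)$. Since $\|\Sigma Y(q)D\|\le2\Lambda$, Hoeffding's inequality gives
\[
\E y'=y,\qquad\E\|\Sigma(y'-y)\|^2=\tO(\mathcal V),\qquad\E\|\Sigma(y'-y)\|_\infty^2=\tO(\mathcal V/W).
\]

Next, put $x_j=e_j/D_{jj}$ if $|e_j|>\|e\|_1/W$ and $D_{jj}^2\ge|q|$, and put $x_j=0$ otherwise. Then $x$ has at most $W$ nonzeros. Treating the coordinates with $D_{jj}^2<|q|$ separately shows that
\[
\|\Sigma(y-x)\|^2\le2|q|\|y\|^2+4\|Dy-e\|^2+4\|e\|_1^2/W.
\]
Consequently $v=\Sigma(y'-x)$ satisfies $\E\|v\|^2+\nu\|x\|^2=\tO(\mathcal V)$. With $u=\Sigma\Theta^{-1}(Df'-\vartheta c)$, it solves
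\begin{equation}\label{eq:v}
(I+G)(v+\Sigma x)=u.
\end{equation}
It remains to estimate $v$, for fixed $f'$, with negligible bias and $\E\|\hat v-v\|_\infty^2=\tO(\|v\|^2+\nu\|x\|^2)/W$. We then return $\hat y=x+\Sigma^{-1}\hat v$. The time budget is $\hO(\cS^2/\nu)$, which covers $\tO(NW)$. Let $c_0$ be a sufficiently large constant.

\paragraph{The case $\nu\le\Lambda^{c_0}\Omega$.}
Compute $u'=u-(I+G)\Sigma x$ in time $O(NW)$. By \eqref{eq:fix}, Lemma~\ref{lem:probe} applies with $V_1=VP$, $V_2=V$ and $m=\tO(k)+W=\tO(\cS/\sqrt\nu)$. Its iteration is
\[
v_{i+1}=(I+GP)^{-1}\big(u'+G(P-R_i)v_i\big).
\]
By \eqref{eq:wood}, each iterate equals $u'+G\tilde v$, where $\tilde v$ is a combination of $m$ probes and the rows of $\Pi$. We store only the coefficients of $\tilde v$.

Fast Hadamard transforms tabulate in advance, in time $\tO(N^2)$, all numbers $h^\top Gh'$ in which $h$ and $h'$ are probes or rows of $\Pi$. For each query they give all the numbers $h^\top u'$, and the final output, in time $\tO(N)$. An iteration then takes $\tO(m^2)$ operations and one call to Lemma~\ref{lem:exact}. The errors of these calls grow by at most $\Gamma^{O(\Lambda)}$, so they remain negligible.

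\paragraph{The case $\nu>\Lambda^{c_0}\Omega$.}
The budget may now be smaller than $r^2$, so we factor out the top of the spectrum explicitly. Apply Lemma~\ref{lem:comp} with scaling $I$ and shift $\Omega$. The relevant matrix is then $G_\Omega=J/(2+\Omega)$, and $k(\Omega)=4r$. By \eqref{eq:wood},
\[
J_{\rm top}=J\Pi^\top(I+\Pi G_\Omega\Pi^\top)^{-1}\Pi G_\Omega
\]
satisfies $J-J_{\rm top}=(2+\Omega)UV$. So $\|J-J_{\rm top}\|=\tO(\Omega)$ and $\|J-J_{\rm top}\|_F^2=\tO(r\Omega^2)$.

Return to the given $D$ and $q$. Put $\tau=\sqrt{\Omega/\nu}$ and $E=\Sigma\Theta^{-1}(J-J_{\rm top})\Sigma^{-1}$. Then
\[
\|E\|=\tO(\tau^2),\qquad\|E\|_F^2=\tO(r\tau^4),\qquad\|E\Sigma x\|=\tO(\tau^2)\sqrt\nu\,\|x\|.
\]
For large $c_0$, Lemma~\ref{lem:comp} shows that $K_0=I-(I+G-E)^{-1}$ exists and has norm $O(\Lambda)$. The matrix $G-E$ has explicit factors of inner dimension $\tO(r)$. The Woodbury identity yields such factors for $K_0$ too. All these factors are precomputed in time $\tO(N^2+Nr^{\omega-1})$.

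Let $v'=E(v+\Sigma x)/\tau$, so that $\|v'\|^2=\tO(\|v\|^2+\nu\|x\|^2)$. Equation \eqref{eq:v} becomes
\[
\binom{v}{v'}=\binom{(I-K_0)u-(I+E)\Sigma x}{E\Sigma x/\tau}+X\binom v{v'},
\qquad X=\begin{pmatrix}-E&\tau K_0\\E/\tau&0\end{pmatrix}.
\]
Here $\|X\|=\tO(\tau)\le1/2$ and $\|X\|_F^2=\tO(r\tau^2)$. Apply Lemma~\ref{lem:probe} in dimension $2N$, with $U=I$, $V_1=0$, $V_2=-X$ and $m=\tO(r\tau^2)+W$.

The matrix $X$ is an explicit matrix plus a product of explicit factors of inner dimension $\tO(r)$. We transform these pieces to the probe basis in advance. The constant term is an explicit vector plus the fixed left factors applied to $\tO(r)$ coefficients. The vector costs $\tO(NW)$. The coefficients cost $\tO(rW)$, because $f'$ and $x$ are sparse and the contribution of $c$ is precomputed. Each iteration then costs $\tO(m^2+mr)=\tO(r^2\tau^2+NW)$. Since $r^2\tau^2=\cS^2/\nu$, this is within the budget. \qed

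\section{Proof of Lemma~\ref{lem:box}}\label{ap:box}
The half-widths $\alpha,\beta$ are continuous and nondecreasing in $w$, and $D\alpha+\beta/D=w$. So the product in \eqref{eq:box} increases strictly from $\mu/L$, and it is at least $\sqrt\mu\,w/L$. It equals $\mu$ at a unique $w(a)\in[0,L\sqrt\mu]$.

The product also increases strictly when either end of the interval $[a-w,a+w]$ moves outward. Hence no interval $[a-w(a),a+w(a)]$ properly contains another, and both endpoints are nondecreasing in $a$. The midpoints $\xi$ and $\eta$ are therefore nondecreasing. Since $D(\xi-z^0)+D^{-1}(\eta-s^0)=a$, the map $e$ is $1$-Lipschitz in each coordinate. Approximating $w(a)$ from above with negligible error gives the first two claims.

Let $a^\star=D(z^\star-z^0)+D^{-1}(s^\star-s^0)$, so that $\|a^\star\|_1\le N$. In each coordinate, $D\tilde\xi$ and $D^{-1}\tilde\eta$ have sum $a-a^\star$ and product $\Phi-\alpha\beta\ge-2\mu$. Thus $|D\tilde\xi|\le|a-a^\star|+\sqrt{2\mu}$. Summing over the coordinates and using $\|D(z^\star-z^0)\|_1\le N$ proves the last claim. \qed

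\section{Proof of Lemma~\ref{lem:conv}}\label{ap:conv}
Let $u_t=Df_t-c$ for $t\ge1$, and $u_t=0$ otherwise. For a $1$-start these vectors have norm $\Gamma^{O(1)}$. Taking generating functions in \eqref{eq:net} and substituting $p=1-\zeta$ gives
\[
y_t=\sum_{t'\le t}Z_{t-t'}(u_{t'}-u_{t'-1}),\qquad
Z_j=-\frac1{2\pi\mathrm i}\oint\frac{Y(Np^\theta)}{(1-p)^{j+1}}\frac{dp}p.
\]
The contour surrounds $p=1$ inside the sector $|\arg p|\le\frac\pi2(1+\frac1{2\Lambda})$. In that sector $Np^\theta$ is a shift and $\|Y(Np^\theta)\|\le1$. We will also use that $T^{1-\theta}=O(1)$.

\paragraph{Quadrature.}
Fix $W\in\cW$ and consider lags $W-1\le j\le6W$. Take as contour the boundary of
\[
\Big\{p:\ \frac1{2W}\le|p|\le3,\ \ |\arg p|\le\frac\pi2\Big(1+\frac1{4\Lambda}\Big)\Big\}.
\]
Off the inner arc, $|1-p|-1$ is at least a constant multiple of $|p|/\Lambda$. So the part of the contour with $|p|>\Lambda^3/W$ contributes negligibly.

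Cut the rest into $\tO(1)$ pieces whose length is a small constant times $1/(\Lambda W)$. Around each piece, the integrand is analytic and $O(W)$ on a disc of ten times that radius. Gaussian quadrature with $O(\Lambda)$ nodes per piece therefore gives, up to a negligible error,
\begin{equation}\label{eq:quad}
Z_j=\sum_ic_i\zeta_i^{-j}Y(q_i)\qquad(W-1\le j\le6W).
\end{equation}
The sum has $\tO(1)$ terms, with $q_i=\mathsf q(\zeta_i)$ and $|c_i|=O(1)$. Moreover, $|\zeta_i|\ge1-1/(2W)$, $|1-\zeta_i|=\tO(1/W)$ and $|q_i|=\widetilde\Theta(N/W)$.

\paragraph{Splitting the past.}
Fix a nondecreasing $C^3$ function $\chi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Given $t\le T$, let $\chi_W(t')=\chi((t_W-t')/W)$ for $W\ge2$, and let $\chi_1$ be the indicator of $t'\le t$. The functions $\chi_W-\chi_{2W}$, for $W\in\cW$, sum to one on $[1,t]$. Each depends on $t$ only through $t_W$. It is supported where $W-1\le t-t'\le6W$ and $0\le t_W-t'\le5W$.

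For a $W$-block, a node $i$ and any sequence $x$, define
\[
x^\sharp=\sum_{t'}(\chi_W-\chi_{2W})(t')\,\zeta_i^{-(t_W-t')}(x_{t'}-x_{t'-1}).
\]
By \eqref{eq:quad}, up to a negligible error,
\begin{equation}\label{eq:split}
y_t=\sum_{W\in\cW}\sum_ic_i\zeta_i^{-(t-t_W)}\,Y(q_i)u^\sharp.
\end{equation}
At time $t_W$ we compute $e^\sharp$ and $f^\sharp$ in time $O(NW)$. We then estimate $Y(q_i)u^\sharp$ by Theorem~\ref{thm:solver}, with the hint $e^\sharp$. Blocks with $t_W=0$ contribute zero.

Substituting the estimates in \eqref{eq:split} gives $\hat y_t$, and we set $\hat\rho_t=e_t-D\re\hat y_t$. There are $\tO(N/W)$ queries at scale $W$, which proves the time bound. The centered errors at scale $W$ define $\epsilon_{W,t}$.

To prove \eqref{eq:noise}, it suffices to show for fixed $W$ and $i$ that the brackets $\mathcal V$ in \eqref{eq:var} satisfy
\begin{equation}\label{eq:goal}
W\sum_{\text{blocks}}\mathcal V=\tO(\cE+N^2).
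\end{equation}
The logarithmic factors are then absorbed by decreasing $\varepsilon$ in Theorem~\ref{thm:solver}.

\paragraph{The Euclidean terms.}
By \eqref{eq:net}, $Y(q_i)u^\sharp=y^\sharp+Y(q_i)\big((\cQ y)^\sharp-q_iy^\sharp\big)$. By Lemma~\ref{lem:comp}, the first two terms of $\mathcal V$ are therefore
\begin{equation}\label{eq:three}
\tO\big(\|\rho^\sharp\|^2+|q_i|\|y^\sharp\|^2+\|(\cQ y)^\sharp\|^2/|q_i|\big).
\end{equation}
The weights in the definition of $x^\sharp$, as functions of $t_W-t'$, take one of two forms according to the parity of $t_W/W$. They are bounded, have support of length $O(W)$, and have $k$th differences $\tO(W^{-k})$ for $k\le3$. So $x^\sharp$ is a sample of one of two convolutions of $x$, whose symbols are $\tO(1)\,W|\phi|(1+W|\phi|)^{-3}$.

Every sequence $v$ satisfies $W\sum_b\|v_{bW}\|^2\le2\sum_t\|v_t\|^2+2W^2\sum_t\|v_t-v_{t-1}\|^2$. Parseval's identity thus gives
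\[
W\sum_{\text{blocks}}\|x^\sharp\|^2\le\tO(1)\int_{-\pi}^\pi\min\Big\{W|\phi|,\frac1{W|\phi|}\Big\}^2\Big\|\sum_tx_te^{\mathrm it\phi}\Big\|^2d\phi.
\]
Apply this to $\rho$ and $y$, both truncated at $T$, and to $\cQ y$. Since $|\mathsf q(e^{\mathrm i\phi})|=\widetilde\Theta\big(|q_i|(W|\phi|)^\theta\big)$, the terms \eqref{eq:three} contribute $\tO(\sum_t\|\rho_t\|^2+\cD)$ to \eqref{eq:goal}.

\paragraph{The $\ell_1$ terms.}
Write a lag $h$ in binary and use the triangle inequality. This gives $\sum_{t\le T}\|a_t-a_{t-h}\|_1^2=O(h\cM)$. At most $h$ pairs $(t-h,t)$ straddle the start of the stage. Lemma~\ref{lem:box} therefore yields
\[
\sum_{t\le T}\|e_t-e_{t-h}\|_1^2=\tO(h)(\cM+N^2).
\]
Summation by parts shows that $e^\sharp$ combines $O(W)$ consecutive vectors $e_t$, with weights of size $\tO(1/W)$ that sum to zero. Hence $\|e^\sharp\|_1^2\le\tO(W^{-2})\sum\|e_t-e_{t'}\|_1^2$, where the sum runs over pairs of these times. Summing over the blocks and the lags $h=O(W)$ gives $\sum\|e^\sharp\|_1^2=\tO(\cM+N^2)$. The same holds for $f=2e-a$. This proves \eqref{eq:goal}. \qed

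\section{Proof of Theorem~\ref{thm:stage}}\label{ap:stage}
We condition on successful preprocessing. Recall that $a_t-a^\star=D\tilde\xi_t+D^{-1}\tilde\eta_t$. From \eqref{eq:res} and the skew-symmetry of $J$,
\begin{equation}\label{eq:id}
\ip{\rho_t}{a_t-a^\star}=\ip{\tilde\xi_t}{\tilde\eta_t}+\|\rho_t\|^2+\|\tilde z_t\|^2+\ip{\tilde z_t}{(\cQ y)_t}.
\end{equation}
By \eqref{eq:box}, $\ip{\tilde\xi_t}{\tilde\eta_t}\ge\|\Phi_t\|_1-2\mu N$.

\paragraph{The memory term.}
On the unit circle, $\re\mathsf q\ge\cos(\theta\pi/2)|\mathsf q|\ge|\mathsf q|/\Lambda$. Parseval's identity gives $\sum_{t\le T}\ip{y_t}{(\cQ y)_t}\ge\cD/\Lambda$. Together with the Cauchy--Schwarz inequality, it also gives
\begin{equation}\label{eq:mem}
\Big\|\sum_{t=1}^T(\cQ y)_t\Big\|^2\le O(\cD)\int_0^\pi N\phi^\theta\min\{T,1/\phi\}^2d\phi=O(N\Lambda\cD).
\end{equation}
Since $\tilde z_t=y_t+z^0-z^\star$ and $\|z^0-z^\star\|^2\le N$, we conclude that
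\begin{equation}\label{eq:pass}
\sum_{t\le T}\ip{\tilde z_t}{(\cQ y)_t}\ge\frac{\cD}{2\Lambda}-O(\Lambda^2N^2).
\end{equation}

\paragraph{The regret.}
For every probability vector $\pi$, optimality in Step 3 bounds $\ip{\hat\rho_t}{a_{t+1}-a(\pi)}$ by
\[
\sum_{W\in\cW}\frac{16N^2}W\Big(\KL(\pi\|\pi_{t+1-W})-\KL(\pi\|\pi_{t+1})-\KL(\pi_{t+1}\|\pi_{t+1-W})\Big).
\]
Summed over $t$, the first two divergences telescope to at most $W\log(2N)$. Pinsker's inequality applies to the third. For every $a'$ with $\|a'\|_1\le2N$ we obtain
\[
\sum_t\ip{\hat\rho_t}{a_{t+1}-a'}\le O(\Lambda^2N^2)-2\cM.
\]
Define $\Xi=\sup_{\|a'\|_1\le2N}\big|\sum_t\ip{\hat\rho_t-\rho_t}{a_{t+1}-a'}\big|$. Note that
\[
\sum_t\ip{\rho_t}{a_t-a_{t+1}}\le\frac12\sum_t\|\rho_t\|^2+\frac{\cM}2.
\]
Choose $a'$ with $\|a'-a^\star\|_1\le N$ and $\ip{\bar\rho}{a^\star-a'}=N\|\bar\rho\|_\infty$. Combining these bounds with \eqref{eq:id} and \eqref{eq:pass} gives
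\begin{multline}\label{eq:energy}
NT\|\bar\rho\|_\infty+\sum_t\Big(\|\Phi_t\|_1+\|\tilde z_t\|^2+\frac{\|\rho_t\|^2}2\Big)+\frac\cD{2\Lambda}+\cM\\
\le2\mu NT+O(\Lambda^2N^2)+\Xi.
\end{multline}

\paragraph{The noise.}
Up to a negligible term,
\[
\Xi\le\sum_{W\in\cW}\Big(\sum_t\|\epsilon_{W,t}\|_\infty\|a_{t+1}-a_{t+1-W}\|_1+\Big|\sum_t\ip{\epsilon_{W,t}}{a_{t+1-W}}\Big|+2N\Big\|\sum_t\epsilon_{W,t}\Big\|_\infty\Big).
\]
Let $\mathcal N$ be the right-hand side of \eqref{eq:noise}. By the Cauchy--Schwarz inequality, the first term has expectation at most $\sqrt{\mathcal N\,\E\cM}$.

Since $t+1-W\le t_W$, the iterate $a_{t+1-W}$ is known before $\epsilon_{W,t}$ is drawn. Grouped by blocks, the other two sums are therefore martingales. By orthogonality and Property~\ref{pr:mart}, the corresponding terms have expectation $\tO(N\sqrt{\mathcal N})$. Altogether, $\E\Xi\le\tO(\varepsilon)(\E\cE+N^2)$.

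The variable $\cE$ is bounded, and \eqref{eq:energy} gives $\cE=\tO(N^2+\Xi)$. A sufficiently small $\varepsilon=\Lambda^{-O(1)}$ thus ensures $\E\Xi\le N^2$. By Markov's inequality, $\Xi\le\Lambda^2N^2$ with probability at least $1-\Lambda^{-2}$. Dividing \eqref{eq:energy} by $T\ge\Lambda^3N$ proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:warm}}\label{ap:warm}
In this proof, $\tilde\xi,\tilde\eta,\tilde z,\alpha,\beta,\Phi,\rho,a$ denote time averages, and $m$ is the average of $(\cQ y)_t$. The constants in $O(\cdot)$ do not depend on $\mu$.

Theorem~\ref{thm:stage} and \eqref{eq:mem} give $\|\rho\|_\infty\le3\mu$ and
\[
\|\Phi\|_1+\|\rho\|^2+\|\tilde z\|^2+\|m\|^2=O(\mu N).
\]
The linear relations \eqref{eq:res} hold for the averages. Since $I\preceq D\preceq LI$ and $\|M\|\le L$, they imply
\begin{equation}\label{eq:l2}
\|\tilde\xi\|+\|\tilde\eta\|/L=O(\sqrt{\mu N}).
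\end{equation}
They also imply \eqref{eq:id} for the averages. As $\|a-a^\star\|_1\le3N$, this gives
\begin{equation}\label{eq:cross}
-\ip{\tilde\xi}{\tilde\eta}\le O(\mu N).
\end{equation}

Fix a coordinate. Any two points $(z,s)$ and $(z',s')$ on a monotone curve through the origin satisfy $zs'\le zs+z's'$. Indeed, either $zs'\le0$, or both points lie in the same quadrant and one dominates the other. Apply this to the points $(\tilde\xi_t\pm\alpha_t,\tilde\eta_t\pm\beta_t)$ at two times, and average over both times. For all signs $\sigma,\sigma'$ we get
\[
(\tilde\xi+\sigma\alpha)(\tilde\eta+\sigma'\beta)\le4\Phi.
\]
Averaging the two choices with $\sigma=\sigma'$ gives $\tilde\xi\tilde\eta+\alpha\beta\le4\Phi$. The choice $\sigma=\operatorname{sign}\tilde\eta$, $\sigma'=\operatorname{sign}\tilde\xi$ gives $\tilde\xi\tilde\eta+\alpha|\tilde\eta|+\beta|\tilde\xi|-\alpha\beta\le4\Phi$. Adding the two,
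\[
\alpha|\tilde\eta|+\beta|\tilde\xi|\le8\Phi-2\tilde\xi\tilde\eta.
\]
Sum over the coordinates and use \eqref{eq:l2} and \eqref{eq:cross}:
\begin{equation}\label{eq:l1}
\sum_j\Big((\alpha_j+\sqrt\mu/L)|\tilde\eta_j|+(\beta_j+\sqrt\mu)|\tilde\xi_j|\Big)=O(\mu N).
\end{equation}

The lower bound in \eqref{eq:box} survives averaging, because the geometric mean is concave. The definition of $D^+$ therefore gives
\[
\sqrt\mu\,D^+_{jj}\le\beta_j+\sqrt\mu,\qquad\sqrt\mu/D^+_{jj}\le2(\alpha_j+\sqrt\mu/L).
\]
By \eqref{eq:l1}, $\|D^+\tilde\xi\|_1+\|(D^+)^{-1}\tilde\eta\|_1=O(\sqrt\mu\,N)$. Together with \eqref{eq:l2}, this shows that $(\bar\xi,\bar\eta,D^+)$ is an $O(\sqrt\mu)$-start. It is a $\frac12$-start once the absolute constant $\mu$ is small enough. \qed

\end{document}
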